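# A Sample Mean Suffices

Claude

*Autonomous unpublished manuscript*

## An Elementary Proof of the Formula for the Value of Data

**Abstract**

Colla Rizzi (2025) derives a formula for the value of a dataset with $n$ observations and $t$ training covariates, and approximates it in closed form with error $O(\sqrt{t/n}+t/n)$. His proof rests on a concentration theorem for sample covariance matrices. This paper obtains the approximation from the variance of a single sample mean. The argument (i) uses no matrix analysis, concentration or convexity; (ii) improves the error to at most $2t/n$; and (iii) remains valid without the Gaussian working likelihood that the original assumes.

I also derive the three economic findings that rest on the formula. One needs a correction: the value of a training covariate rises in small samples and falls in large ones, but it can have more than one peak.

**JEL Classification:** C11, D83.

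**Keywords:** Value of Data, Prediction, Bayesian Regression, Learning Curves.

# 1 Introduction

Whether data protects incumbents in digital markets depends on how predictions improve as datasets grow. Colla Rizzi (2025), henceforth CR, studies this question in a linear model. An agent observes covariates $\mathcal T$ on a sample of $n$ individuals, and covariates $\mathcal P$ on the individual whose outcome she must predict. Covariate $k$ explains a share $\sigma_k^2$ of the variance of the outcome. CR expresses the value of these data through posterior variances, and then shows that

$$
V=\sum_{k\in\mathcal P\cap\mathcal T}\frac{\sigma_k^4}{\sigma_k^2+\lambda}+O\left(\sqrt{\frac{|\mathcal T|}{n}}+\frac{|\mathcal T|}{n}\right),
\qquad \lambda=\frac{1-\sum_{k\in\mathcal T}\sigma_k^2}{n}. \tag{1}
$$

CR labels no result a theorem. I take this characterization, his Propositions 2 and 3, to be the main one, because his headline findings and applications are derived from it. I make three points about it.

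First, *the approximation follows from the variance of a sample mean*. Covariate $k$ would be worth $\sigma_k^2$ to an agent who knew its parameter. An agent who estimates that parameter by a plain average loses at most $2/n$ of this amount, and a Bayesian agent loses no more. The $k$-th term of (1) also falls short of $\sigma_k^2$ by at most $2/n$. The true contribution and its approximation therefore lie in the same interval of length $2/n$, and summing over $k$ gives (1).

Second, *the closed form is also accurate in relative terms*. Under CR's working likelihood, it overstates the value by at most a fraction $(|\mathcal T|+1)/n$ of itself. This refinement is not needed for (1), but it sharpens the parameter-by-parameter estimate that appears inside CR's proof.

Third, *the economic findings follow directly, with one correction*. I recover economies of scope, the complementarity between training and prediction, and the switch of covariates and observations from complements to substitutes. CR's Proposition 6 further asserts that this switch happens at a single threshold, which decreases in $\mathcal P$. Both assertions are false in general. I give counterexamples, and a condition under which the threshold is unique.

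**Related Literature.** CR proves (1) by computing the posterior covariance matrix, comparing it with its population counterpart through the resolvent identity, and bounding the difference in operator norm by Theorem 4.7.1 of Vershynin (2018). That theorem in turn requires a net argument and Bernstein's inequality.

The shortest earlier route I know comes from the literature on learning curves, surveyed by Sollich and Halees (2002). Opper and Vivarelli (1999) bound the Bayes error from below by a convexity argument. Ferrari-Trecate, Williams, and Opper (1999) bound it from above by the error of a suboptimal shrinkage predictor. Ayme and Loureiro (2025, Theorem 4.1) give a two-sided bound of this kind, which yields (1) under the working likelihood when $\mathcal P=\mathcal T$.

I borrow from this literature the idea of comparing the Bayesian agent with a suboptimal one. The estimator I use is the marginal regression estimator, and Lemma 2 is a one-coordinate version of the risk calculation in Dicker (2011, Proposition 3). My contribution is to observe that this calculation proves both sides of (1), so that the posterior formula, the convexity argument and the shrinkage can all be dropped. In the refinement, the upper bound is a coordinatewise form of the Opper–Vivarelli bound. The lower bound extends to unequal variances a comparison in Dicker (2011, Propositions 4–6). No result from these papers or from CR is assumed below.

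# 2 Model Setup

## 2.1 Data-Generating Process

The model is CR's. Individual $i$ has outcome

$$
y^i=\sum_{k\in\mathbb N}\beta_kx_k^i,\qquad \beta_k\sim\mathcal N(0,1),\qquad x_k^i\sim\mathcal N(0,\sigma_k^2),
$$

where all parameters and covariates are mutually independent, $\sigma_k^2>0$, and $\sum_k\sigma_k^2=1$. Write $S(\mathcal K)\equiv\sum_{k\in\mathcal K}\sigma_k^2$. Individuals $i=1,\dots,n$ form the sample. Variables without a superscript refer to a further individual, the target.

## 2.2 Dataset Design and Likelihood

A ***design*** $(n,\mathcal T,\mathcal P)$ consists of a sample size $n\ge1$ and finite sets of training and prediction covariates. The agent observes the ***training data*** $\boldsymbol M\equiv(\boldsymbol y,\boldsymbol X)$, where $\boldsymbol y=(y^i)_{i\le n}$ and $\boldsymbol X=(x_k^i)_{i\le n,\,k\in\mathcal T}$. She also observes the target's covariates $\boldsymbol x_{\mathcal P}$.

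**Notation** Throughout,

$$
t\equiv|\mathcal T|,\qquad \mathcal Q\equiv\mathcal P\cap\mathcal T,\qquad v\equiv1-S(\mathcal T)>0,\qquad \lambda\equiv v/n.
$$

**Likelihood** Write $\boldsymbol y=\boldsymbol X\boldsymbol\beta_{\mathcal T}+\boldsymbol\varepsilon$. Under the ***exact likelihood***, $\varepsilon^i=\sum_{k\notin\mathcal T}\beta_kx_k^i$. Under the ***working likelihood***, which is CR's Assumption 1, $\boldsymbol\varepsilon$ is replaced by an $\mathcal N(\boldsymbol 0,v\boldsymbol I)$ vector independent of all parameters and covariates. Results hold under either likelihood unless I say otherwise.

## 2.3 Agent's Problem

The agent predicts $y$ under quadratic loss. Without data, she predicts zero and her expected loss is one.

**Definition 1.** The ***value of a design*** and the ***training information*** on parameter $k$ are

$$
V(n,\mathcal T,\mathcal P)\equiv1-\min_{\hat y}\mathbb E\big[(y-\hat y(\boldsymbol M,\boldsymbol x_{\mathcal P}))^2\big],
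\qquad
\tau_k^2\equiv1-\mathbb E\big[\operatorname{Var}[\beta_k\mid\boldsymbol M]\big].
$$

Their ***closed forms*** are

$$
\bar V(n,\mathcal T,\mathcal P)\equiv\sum_{k\in\mathcal Q}\sigma_k^2\bar\tau_k^2,
\qquad
\bar\tau_k^2\equiv\frac{\sigma_k^2}{\sigma_k^2+\lambda}.
$$

# 3 Inference

## 3.1 The Optimal Predictor

The first step, which is standard and also appears in CR, splits the prediction problem into one estimation problem per covariate. All proofs are in Appendix A.

**Lemma 1** (Separation)**.** *The optimal predictor is $\sum_{k\in\mathcal Q}x_k\mathbb E[\beta_k\mid\boldsymbol M]$, and $V=\sum_{k\in\mathcal Q}\sigma_k^2\tau_k^2$.*

## 3.2 A Benchmark Estimator

Instead of computing the posterior mean, I compare it with the sample mean

$$
\hat\beta_k\equiv\frac1n\sum_{i=1}^n\frac{x_k^iy^i}{\sigma_k^2}.
$$

**Lemma 2** (Cost of Estimation)**.** *For every $k\in\mathcal T$,*

$$
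0\le\sigma_k^2(1-\tau_k^2)\le\sigma_k^2\,\mathbb E\big[(\hat\beta_k-\beta_k)^2\big]=\frac{1+\sigma_k^2}{n}.
$$

Intuitively, the benchmark treats every other covariate as noise. This noise has variance below one however many covariates there are, so their interactions never need to be tracked.

# 4 Dataset Design

## 4.1 The Value of a Dataset Design

**Theorem 1** (Value of a Design)**.** *For every design $(n,\mathcal T,\mathcal P)$:*

*(i) $V=\sum_{k\in\mathcal Q}\sigma_k^2\tau_k^2$. Under the working likelihood, for $k\in\mathcal T$,*

$$
\tau_k^2=1-\mathbb E\big[\big((\boldsymbol I+\boldsymbol H)^{-1}\big)_{kk}\big],\qquad \boldsymbol H\equiv\frac{\boldsymbol X'\boldsymbol X}{n\lambda}. \tag{2}
$$

*(ii) The closed form satisfies*

$$
|V-\bar V|\le\frac{2\,|\mathcal P\cap\mathcal T|}{n}.
$$

Part (i) is CR's Proposition 2. Part (ii) implies (1), which is CR's Proposition 3. It has no square-root term, its constant does not depend on the variances, and it counts only the covariates used in prediction. Its proof does not use (2).

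The proof can be this short because the shrinkage in $\bar V$ is itself at most $t/n$, so (1) does not require locating $V$ on a finer scale. The next result gives finer information, which matters when the variances are of order $1/n$.

**Proposition 1** (Relative Error)**.** *Under the working likelihood, let $n'\equiv\max\{n-t-1,0\}$. For every $k\in\mathcal T$,*

$$
\frac{n'\sigma_k^2}{n'\sigma_k^2+v}\le\tau_k^2\le\frac{n\sigma_k^2}{n\sigma_k^2+v}=\bar\tau_k^2. \tag{3}
$$

*Consequently, $0\le\bar\tau_k^2-\tau_k^2\le\frac{t+1}{n}\bar\tau_k^2$ and $0\le\bar V-V\le\frac{t+1}{n}\bar V$.*

Intuitively, everything the closed form neglects costs at most $t+1$ observations. For comparison, CR's proof bounds $|\bar\tau_k^2-\tau_k^2|$ by an absolute constant times

$$
\frac{\max_{j\in\mathcal T}\sigma_j^2}{\min_{j\in\mathcal T}\sigma_j^2+\lambda}\left(\sqrt{\frac tn}+\frac tn\right).
$$

The first factor is at least $\bar\tau_k^2$, so Proposition 1 implies this estimate too.

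## 4.2 Properties of the Value of a Dataset Design

CR's comparative statics (his Propositions 4–6) are computed from the closed form. Accordingly, the statements in this section concern $\bar V$. Assume $\mathcal Q\neq\varnothing$, since otherwise the data are worthless. Let $\Delta_k^{\mathcal P}$ and $\Delta_k^{\mathcal T}$ denote the fall in $\bar V$ when $k$ is removed from $\mathcal P$ and from $\mathcal T$, respectively. Sets are ordered by inclusion.

**Proposition 2** (Contributions of Covariates)**.**

*(i) For $k\in\mathcal Q$, $\Delta_k^{\mathcal P}=\sigma_k^4/(\sigma_k^2+\lambda)$. It is positive, independent of $\mathcal P\setminus\{k\}$, and strictly increasing in $n$ and $\mathcal T$.*

*(ii) For $k\in\mathcal T$, $\Delta_k^{\mathcal T}$ is positive, strictly increasing in $\mathcal T$, and weakly increasing in $\mathcal P$.*

**Corollary 1.** *Training data raise the value of each prediction covariate in $\mathcal Q$, and training covariates raise the value of one another.*

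For the remaining finding, treat $n$ as a positive real number, as CR does. Let $\underline s$ and $\bar s$ be the smallest and largest of the variances $\sigma_m^2$ with $m\in\mathcal Q$.

**Proposition 3** (Complements and Substitutes)**.** *Let $k\in\mathcal T\setminus\mathcal P$ and $w\equiv v+\sigma_k^2$.*

*(i) The derivative $d\Delta_k^{\mathcal T}/dn$ is positive for $n<\sqrt{vw}/\bar s$ and negative for $n>\sqrt{vw}/\underline s$.*

*(ii) If $\bar s\le3\underline s$, the derivative has a single zero $\tilde n$, which falls when a covariate outside $\mathcal P$ is added to $\mathcal T$.*

**Corollary 2.** *A covariate used only in training complements observations in small samples and substitutes for them in large ones.*

Intuitively, removing noise is most useful for a parameter that is partly, but not fully, learned. Parameters of covariates with very different variances reach that stage at very different sample sizes. This can produce several peaks, so part (ii) needs some restriction on the variances (Appendix B).

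# 5 Conclusion

CR's approximation to the value of data holds because a Bayesian agent does at least as well as one who takes averages, and no better than one who knows the parameters. These two benchmarks differ by at most $2/n$ per covariate, and the closed form lies between them. Economies of scope and the complementarity between training and prediction hold in the closed form for any variances. A single peak in the sample size, by contrast, depends on how variance is spread across the prediction covariates.

# References

Ayme, Alexis and Bruno Loureiro (2025). "Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid." In: *arXiv preprint arXiv:2509.21174*.

Colla Rizzi, Giovanni (2025). *Opening the Black Box: A Statistical Theory of the Value of Data*. Working paper. Toulouse School of Economics.

Dicker, Lee (2011). "Dense Signals, Linear Estimators, and Out-of-Sample Prediction for High-Dimensional Linear Models." In: *arXiv preprint arXiv:1102.2952*.

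Ferrari-Trecate, Giancarlo, Christopher K. I. Williams, and Manfred Opper (1999). "Finite-Dimensional Approximation of Gaussian Processes." In: *Advances in Neural Information Processing Systems* 11, pp. 218–224.

Opper, Manfred and Francesco Vivarelli (1999). "General Bounds on Bayes Errors for Regression with Gaussian Processes." In: *Advances in Neural Information Processing Systems* 11, pp. 302–308.

Sollich, Peter and Anason Halees (2002). "Learning Curves for Gaussian Process Regression: Approximations and Bounds." In: *Neural Computation* 14.6, pp. 1393–1428.

Vershynin, Roman (2018). *High-Dimensional Probability: An Introduction with Applications in Data Science*. Cambridge: Cambridge University Press.

# A Proofs

## A.1 The Main Theorem

**Lemma 1** (Separation)**.** *The optimal predictor is $\sum_{k\in\mathcal Q}x_k\mathbb E[\beta_k\mid\boldsymbol M]$, and $V=\sum_{k\in\mathcal Q}\sigma_k^2\tau_k^2$.*

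*Proof.* The target's covariates are centered, mutually independent, and independent of $(\boldsymbol\beta,\boldsymbol M)$. The optimal predictor is therefore

$$
\mathbb E[y\mid\boldsymbol M,\boldsymbol x_{\mathcal P}]=\sum_{k\in\mathcal P}x_k\mathbb E[\beta_k\mid\boldsymbol M].
$$

For $k\notin\mathcal T$, reversing the signs of $\beta_k,x_k^1,\dots,x_k^n$ preserves the joint distribution and leaves $\boldsymbol M$ unchanged, so $\mathbb E[\beta_k\mid\boldsymbol M]=0$.

By the same independence, cross terms vanish in the loss. For any square-integrable functions $b_k$ of $\boldsymbol M$,

$$
\mathbb E\Big[\Big(y-\sum_{k\in\mathcal Q}b_kx_k\Big)^2\Big]=1-S(\mathcal Q)+\sum_{k\in\mathcal Q}\sigma_k^2\,\mathbb E\big[(b_k-\beta_k)^2\big]. \tag{4}
$$

Take $b_k=\mathbb E[\beta_k\mid\boldsymbol M]$, whose mean squared error is $1-\tau_k^2$. □

**Lemma 2** (Cost of Estimation)**.** *For every $k\in\mathcal T$,*

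$$
0\le\sigma_k^2(1-\tau_k^2)\le\sigma_k^2\,\mathbb E\big[(\hat\beta_k-\beta_k)^2\big]=\frac{1+\sigma_k^2}{n}.
$$

*Proof.* The inequalities hold because $1-\tau_k^2$ is the smallest mean squared error of any estimator of $\beta_k$ based on $\boldsymbol M$. For the equality, set $z^i\equiv x_k^i/\sigma_k$ and $r^i\equiv y^i-\beta_kx_k^i$. Then

$$
\sigma_k(\hat\beta_k-\beta_k)=\frac1n\sum_{i=1}^n\Big[\sigma_k\beta_k\big((z^i)^2-1\big)+z^ir^i\Big].
$$

Given $\boldsymbol\beta$, the variables $z^1,r^1,\dots,z^n,r^n$ are independent and centered, and each $z^i$ is standard normal. Hence the $2n$ terms in the sum are orthogonal. Since $\mathbb E[((z^i)^2-1)^2]=2$ and $\mathbb E[(r^i)^2]=1-\sigma_k^2$, the mean square is $(2\sigma_k^2+1-\sigma_k^2)/n$. □

**Theorem 1** (Value of a Design)**.** *(i) $V=\sum_{k\in\mathcal Q}\sigma_k^2\tau_k^2$, and (2) holds under the working likelihood. (ii) $|V-\bar V|\le2|\mathcal Q|/n$.*

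*Proof.* (i) The sum is Lemma 1. Under the working likelihood, the posterior density of $\boldsymbol\beta_{\mathcal T}$ at $\boldsymbol b$ is proportional to $\exp\big(-\frac12\|\boldsymbol b\|^2-\frac1{2v}\|\boldsymbol y-\boldsymbol X\boldsymbol b\|^2\big)$. It is Gaussian with precision $\boldsymbol I+\boldsymbol H$, which gives (2).

(ii) By Lemma 2, $\sigma_k^2(1-\tau_k^2)\in[0,2/n]$. By definition, $\sigma_k^2(1-\bar\tau_k^2)=\lambda\bar\tau_k^2\in[0,1/n]$. Hence $|\sigma_k^2\tau_k^2-\sigma_k^2\bar\tau_k^2|\le2/n$. Sum over $k\in\mathcal Q$. □

*Remark 1.* One may also read CR's Assumption 1 as saying that the agent uses the working posterior while the data follow the exact likelihood. Her value is then the same as under the working likelihood. Indeed, her estimate $(\boldsymbol X'\boldsymbol X+v\boldsymbol I)^{-1}\boldsymbol X'\boldsymbol y$ is linear in $\boldsymbol y$, so its error depends only on the second moments of $(\boldsymbol\beta_{\mathcal T},\boldsymbol\varepsilon)$ given $\boldsymbol X$. These equal $\operatorname{diag}(\boldsymbol I,v\boldsymbol I)$ under both likelihoods, so (4) gives the same loss.

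## A.2 The Refinement and the Comparative Statics

**Proposition 1** (Relative Error)**.** *Under the working likelihood, (3) holds, and the closed forms overstate $\tau_k^2$ and $V$ by at most a fraction $(t+1)/n$ of themselves.*

*Proof.* A positive definite matrix satisfies $A_{kk}(\boldsymbol A^{-1})_{kk}\ge1$, by the Cauchy–Schwarz inequality for $\boldsymbol A^{1/2}\boldsymbol e_k$ and $\boldsymbol A^{-1/2}\boldsymbol e_k$. For random $\boldsymbol A$, Jensen's inequality then gives

$$
\mathbb E\big[(\boldsymbol A^{-1})_{kk}\big]\ge1/\mathbb E[A_{kk}]. \tag{5}
$$

Taking $\boldsymbol A=\boldsymbol I+\boldsymbol H$ and using (2) yields $1-\tau_k^2\ge1/(1+n\sigma_k^2/v)$. This is the upper bound in (3).

The lower bound is trivial if $n'=0$. Otherwise $\boldsymbol H$ is almost surely invertible. Take $\boldsymbol A=\boldsymbol I+\boldsymbol H^{-1}$, whose inverse is $\boldsymbol I-(\boldsymbol I+\boldsymbol H)^{-1}$. Then (2) and (5) give

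$$
\tau_k^2\ge\frac{1}{1+v\,\mathbb E\big[((\boldsymbol X'\boldsymbol X)^{-1})_{kk}\big]}.
$$

The reciprocal of $((\boldsymbol X'\boldsymbol X)^{-1})_{kk}$ is the squared distance from column $k$ to the span of the other $t-1$ columns. The columns are independent and Gaussian, so this squared distance is distributed as $\sigma_k^2\chi^2_{n-t+1}$. Since $\mathbb E[1/\chi_d^2]=1/(d-2)$ for $d\ge3$, the expectation above equals $1/(n'\sigma_k^2)$. This proves (3).

Finally, the left side of (3) is at least $(n'/n)\bar\tau_k^2$, and $n'/n\ge1-(t+1)/n$. Multiplying by $\sigma_k^2$ and summing over $\mathcal Q$ gives the claim for $V$. □

**Proposition 2** (Contributions of Covariates)**.** *Both contributions are positive and strictly increasing in $\mathcal T$. Moreover, $\Delta_k^{\mathcal P}=\sigma_k^4/(\sigma_k^2+\lambda)$ is strictly increasing in $n$, and $\Delta_k^{\mathcal T}$ is weakly increasing in $\mathcal P$.*

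*Proof.* (i) Removing $k$ from $\mathcal P$ deletes one term of $\bar V$ and leaves $\lambda$ unchanged. That term is strictly decreasing in $\lambda$, and $\lambda$ is strictly decreasing in $n$ and $\mathcal T$.

(ii) Removing $k$ from $\mathcal T$ deletes the $k$-th term, if there is one, and raises $\lambda$ by $\sigma_k^2/n$. Thus

$$
\Delta_k^{\mathcal T}=\mathbf 1(k\in\mathcal P)\frac{\sigma_k^4}{\sigma_k^2+\lambda}+\sum_{m\in\mathcal Q\setminus\{k\}}\int_0^{\sigma_k^2/n}\frac{\sigma_m^4}{(\sigma_m^2+\lambda+u)^2}\,du>0.
$$

Enlarging $\mathcal P$ can only add positive terms. Enlarging $\mathcal T$ can add positive terms, and it also lowers $\lambda$, which raises every term already present. □

**Proposition 3** (Complements and Substitutes)**.** *For $k\in\mathcal T\setminus\mathcal P$: (i) $d\Delta_k^{\mathcal T}/dn$ is positive below $\sqrt{vw}/\bar s$ and negative above $\sqrt{vw}/\underline s$; (ii) if $\bar s\le3\underline s$, it has a single zero, which falls when a covariate outside $\mathcal P$ joins $\mathcal T$.*

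*Proof.* Write $s_m\equiv\sigma_m^2$ and $h(u)\equiv\sum_{m\in\mathcal Q}s_m^2u/(s_m+u)^2$. Differentiating

$$
\Delta_k^{\mathcal T}=\sum_{m\in\mathcal Q}\left(\frac{ns_m^2}{ns_m+v}-\frac{ns_m^2}{ns_m+w}\right)
$$

gives

$$
\frac{d\Delta_k^{\mathcal T}}{dn}=\frac{h(v/n)-h(w/n)}{n}=\sigma_k^2\sum_{m\in\mathcal Q}\frac{s_m^2\,(vw-n^2s_m^2)}{(ns_m+v)^2(ns_m+w)^2}. \tag{6}
$$

Part (i) follows from the signs of the numerators. Now assume $\bar s\le3\underline s$.

*Step 1: $h$ has a single peak.* We have

$$
uh'(u)=\sum_{m\in\mathcal Q}\frac{s_m^2\,u(s_m-u)}{(s_m+u)^3},
\qquad
\big(uh'(u)\big)'=\sum_{m\in\mathcal Q}\frac{s_m^2\,(s_m^2-4s_mu+u^2)}{(s_m+u)^4}.
$$

The first sum is positive for $u<\underline s$ and negative for $u>\bar s$. The second is negative on $[\underline s,\bar s]$, because there $u/s_m\in[1/3,3]$. Hence $h$ increases strictly up to some $u_0$ and decreases strictly afterwards.

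*Step 2: the threshold is unique.* The difference $h(v/n)-h(w/n)$ is positive for $n\le v/u_0$ and negative for $n\ge w/u_0$. In between, $v/n<u_0<w/n$, so the difference is strictly decreasing in $n$. It therefore has one zero $\tilde n$.

*Step 3: the threshold falls.* Adding a covariate outside $\mathcal P$ to $\mathcal T$ leaves $h$ unchanged and lowers $v,w$ to some $v_1<w_1$. If $w_1/\tilde n\le u_0$, then $h(v_1/\tilde n)<h(w_1/\tilde n)$ by Step 1. Otherwise,

$$
h(v_1/\tilde n)<h(v/\tilde n)=h(w/\tilde n)<h(w_1/\tilde n).
$$

In both cases the new derivative is negative at $\tilde n$, so the new threshold is smaller. □

# B Extensions

CR's Proposition 6 states, for arbitrary variances, that $d\Delta_k^{\mathcal T}/dn>0$ if and only if $n$ is below a threshold, and that this threshold decreases in $\mathcal P$. This appendix disproves both claims.

## B.1 A Covariate Whose Value Is Not Single-Peaked

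Fix an integer $N\ge10^4$ and let $s\equiv1/(4N)$. Let $\mathcal P$ consist of one covariate of variance $s$ and one hundred of variance $s/100$. Let $\mathcal T=\mathcal P\cup\{j,k\}$, with $\sigma_j^2=1/2-2s$ and $\sigma_k^2=3/8$. The remaining covariates have total variance $1/8$. Then $t=103$, $v=1/8$ and $w=1/2$.

At sample size $n=\rho N$,

$$
\frac{\Delta_k^{\mathcal T}}{s}=g(\rho)+g\Big(\frac{\rho}{100}\Big),
\qquad
g(\rho)\equiv\frac{2\rho}{2\rho+1}-\frac{\rho}{\rho+2}=\frac{3\rho}{(2\rho+1)(\rho+2)}.
$$

Here $g>0$, $g(1)=1/3$ and $g(10)=g(1/10)=5/42$. Hence $\Delta_k^{\mathcal T}/s$ exceeds $1/3$ at $n=N$, equals $5/21$ at $n=10N$, and exceeds $1/3$ again at $n=100N$. The contribution falls and then rises, which rules out a single threshold.

The example lies in CR's low-dimensional regime, since $t/n\le103/N$ at these sample sizes and $N$ is arbitrarily large. It is also not an artifact of the closed form. Under the working likelihood, Proposition 1 and $\bar V\le2s$ give $0\le\bar V-V\le208s/N$ for both $\mathcal T$ and $\mathcal T\setminus\{k\}$. Replacing $\bar V$ by $V$ thus moves each of the three ratios by less than $0.021$. Since $1/3-5/21>0.09$, the dip remains.

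## B.2 A Threshold That Rises with the Prediction Set

Let $\mathcal T$ contain distinct covariates $k,\ell,m$ with $\sigma_\ell^2=\sigma_m^2/2$. For $\mathcal P=\{m\}$, equation (6) gives the threshold $\tilde n=\sqrt{vw}/\sigma_m^2$. For $\mathcal P=\{\ell,m\}$, the threshold is still unique by Proposition 3(ii). At the old $\tilde n$, the $m$-th term of (6) is zero and the $\ell$-th term is positive. Enlarging $\mathcal P$ therefore raises the threshold.
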